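\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title{A Short Proof of Spectral Convergence of Kernel Joint Embeddings
to Duo-Landmark Integral Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two datasets with the same features can be embedded jointly through the singular
vectors of the Gaussian kernel matrix between them. The main theorem of Ding and Ma
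identifies the limit of this embedding with the eigenfunctions of two duo-landmark
integral operators. We give a short proof with the same rates. The population
eigenfunctions, evaluated on the sample, nearly solve the sample eigenvector equation,
and a single concentration inequality controls every error. The proof covers repeated
eigenvalues, arbitrary sampling distributions, arbitrarily unbalanced sample sizes and
any data-dependent bandwidth. It gives explicit constants and convergence uniformly on
the ambient space. The same argument yields robustness to high-dimensional noise.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

In single-cell biology and other fields, the same features are often measured on two
unrelated groups of samples, and one wants a low-dimensional description of both groups.
\citet{DM} proposed to use the left and right singular vectors of the rectangular kernel
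matrix that links the two groups. Their spectral convergence theorem (Theorem~3.8 there)
says what these vectors estimate. For clean samples of sizes $n_1$ and $n_2$, the squared
singular values and the suitably extended singular vectors approach the eigenvalues and
eigenfunctions of two integral operators, at rate $n_1^{-1/2}+n_2^{-1/2}$.

Their proof has three stages. First, the two operators are shown to have the same
spectrum, using Mercer expansions in two auxiliary reproducing kernel Hilbert spaces
(RKHSs), a compact embedding assumption and two operators on $\ell_2$. Second, an
intermediate symmetric kernel matrix is compared with the population operator, using
contour integrals and an alignment of eigenfunctions in an RKHS. Third, the intermediate
matrix is compared with the observed one, using entrywise concentration and another
eigenspace perturbation. We know of no other proof. Related recent work concerns
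normalized diffusion across several batches \citep{DSW} and the embedding of one dataset
after a projection step \citep{HDK}.

\subsection{Our argument, main results and contributions}

We evaluate the eigenfunctions of the second operator on the second sample. The resulting
vectors are nearly orthonormal and nearly satisfy the equation for right singular vectors,
so they are close to right singular vectors. Multiplying by the row of kernel values at a
point $x$ turns this Euclidean estimate into an estimate at $x$ for the eigenfunctions of
the \emph{first} operator. Our contributions are as follows.
\begin{itemize}
\item We prove the theorem of Ding and Ma at full strength (Theorem~\ref{thm:main} and
Corollary~\ref{cor:DM}). Eigenvectors are perturbed only once, and only for a finite
matrix. There are no Mercer expansions or contour integrals, and no one-sample spectral
convergence theorem is invoked. Beyond basic Hilbert space facts, we quote only the
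inequalities of Weyl and McDiarmid.
\item The argument needs no manifold, common structure or compact embedding assumption.
It holds for all bandwidths at once. It therefore accounts for the dependence of the
bandwidth on the data, which the concentration steps in \citet{DM} leave aside.
\item A short addition gives robustness to noise (Theorem~\ref{thm:noise}). This recovers
their Theorem~3.12 and Corollary~3.13 whenever the lower bound on the bandwidth used in
their proofs holds. Remark~\ref{rem:necessary} shows that some such condition is needed.
Their separate result on the noise-dominated regime is not considered here.
\end{itemize}

The ingredients have clear precedents. Comparing sample and population through covariance
operators on an RKHS is the method of \citet{ZB}, \citet{SZ} and \citet{RBD} for one sample.
Sampled eigenfunctions are used as nearly orthonormal vectors by \citet{KG}. Our eigenvalue
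step samples the columns and then the rows, as in the randomized singular value
decomposition of \citet{FKV} and \citet{DKM}. Lemma~\ref{lem:res} is a form of the residual
bound of \citet{DK}. Concentration uniformly in the bandwidth is known from
\citet[Theorem~3.3]{Sri}, who uses Rademacher chaos processes. Since a logarithmic loss is
harmless here, we use the bracketing argument of the Glivenko--Cantelli theorem instead.
The entrywise comparison of noisy and clean matrices follows \citet{DM}.

Section~\ref{sec:algo} recalls the embedding, and Section~\ref{sec:theory} states the
results. The supplement contains two remarks on the bandwidth and the proofs. The whole
proof of the main theorem is in Sections~\ref{sec:prep} and~\ref{sec:mainproof}.

Throughout, $n=\min\{n_1,n_2\}$. The symbol $\|\cdot\|$ denotes the Euclidean or Hilbert
norm of a vector and the operator norm of an operator, and $O(m)$ is the orthogonal group.
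Eigenvalues of positive compact operators and positive semidefinite matrices are listed in
nonincreasing order, with multiplicity, and padded with zeros.

\begin{defn}[Stochastic domination]
An event holds with high probability if, for every $D>0$, its probability is at least
$1-n^{-D}$ for all large $n$. We write $\mathsf X\prec\mathsf Y$ if, for every
$\upsilon>0$, we have $\mathsf X\le n^{\upsilon}\mathsf Y$ with high probability.
\end{defn}

\section{The embedding algorithm}\label{sec:algo}

The observations are
\[
x_a=x_a^0+\xi_a\in\R^p\quad(1\le a\le n_1),\qquad
y_b=y_b^0+\zeta_b\in\R^p\quad(1\le b\le n_2),
\]
where $x_a^0,y_b^0$ are signals and $\xi_a,\zeta_b$ are noise. After a screening step,
which does not enter the theorems, the algorithm of \citet{DM} proceeds as follows.
\begin{enumerate}
\item Put $d_{ab}=\|x_a-y_b\|^2$. For a fixed $\omega\in(0,1)$, let $h_n$ be the
$\lceil\omega n_1n_2\rceil$-th smallest of these numbers.
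\item Compute the singular value decomposition
\[
A:=\frac{1}{\sqrt{n_1n_2}}\big(e^{-d_{ab}/h_n}\big)_{a,b}
=\sum_j\sqrt{\mu_j}\,u_jv_j^\top .
\]
\item For selected indices $j$, use $\sqrt{n_1\mu_j}\,u_j$ and $\sqrt{n_2\mu_j}\,v_j$ as
coordinates for the two datasets.
\end{enumerate}
Applied to the signals, the same steps produce $d_{ab}^0$, $h_n^0$ and
$A^0=\sum_j\sqrt{\lambda_j}\,u_j^0(v_j^0)^\top$. We take the bandwidths to be positive, as
they are almost surely in the model of Ding and Ma.

\section{Theoretical properties}\label{sec:theory}

\subsection{Sampling model and duo-landmark integral operators}\label{sec:model}

\begin{assu}\label{as:signal}
The signals $\{x_a^0\}$ and $\{y_b^0\}$ are independent i.i.d.\ samples from Borel
probability measures $P_1$ and $P_2$ on $\R^p$. The measures and $p$ may depend on the
sample sizes.
\end{assu}

\begin{defn}[Duo-landmark integral operators]
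Let $k(x,y)=\exp(-\|x-y\|^2/h_n^0)$ and
\begin{equation}\label{eq:k12}
k_1(x,x')=\int k(x,z)k(z,x')\,P_2(dz),\qquad
k_2(y,y')=\int k(y,z)k(z,y')\,P_1(dz).
\end{equation}
For $\ell=1,2$, let $\cK_\ell$ be the integral operator on $L^2(P_\ell)$ with kernel
$k_\ell$.
\end{defn}

This setting contains the joint manifolds model of \citet{DM}. They first rotate $\R^p$,
which changes no distance. They then write the landmark $z$ in $k_1$ as two independent
blocks. One is drawn from the corresponding marginal of $P_2$. The other is drawn from a
marginal of $P_1$ and transported to the remaining marginal of $P_2$. They assume that
$P_2$ is the product of these two marginals, so $z$ has law $P_2$, as in (\ref{eq:k12}).
The same applies to $k_2$.

Let $T:L^2(P_2)\to L^2(P_1)$ be the integral operator with kernel $k$. Since
$0\le k\le1$, it is a compact contraction. By Fubini's theorem,
\[
\cK_1=TT^*,\qquad \cK_2=T^*T .
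\]
Hence the two operators have the same eigenvalues $1\ge\gamma_1\ge\gamma_2\ge\cdots$, and
$\gamma_j\to0$. For $\gamma_j>0$, let $\phi_j$ and $\psi_j$ be orthonormal eigenfunctions
of $\cK_1$ and $\cK_2$. The eigenvalue equation defines them at every point of $\R^p$; for
example, $\phi_j(x)=\gamma_j^{-1}\int k_1(x,x')\phi_j(x')P_1(dx')$. For $\gamma_i>0$, put
\begin{equation}\label{eq:gap}
\sI=\{j:\gamma_j=\gamma_i\},\qquad
\sr_i=\min_{j\notin\sI}|\gamma_j-\gamma_i|,\qquad\text{so that}\quad
0<\sr_i\le\gamma_i\le1 .
\end{equation}
We write $\bm\phi_\sI(x)$ for the column vector $(\phi_j(x))_{j\in\sI}$ and $V^0_\sI$ for
the matrix with columns $(v^0_j)_{j\in\sI}$, and similarly for the other functions and
singular vectors.

\subsection{Spectral convergence for clean signals}

For $\lambda_j>0$, the empirical eigenfunction of Ding and Ma is
\[
\wh\phi^0_j(x)=\frac{1}{\lambda_j\sqrt{n_1}}\sum_{a=1}^{n_1}
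\Big(\frac1{n_2}\sum_{b=1}^{n_2}k(x,y_b^0)k(y_b^0,x_a^0)\Big)u^0_{ja},
\]
and $\wh\psi_j^0$ is defined by exchanging the two samples. Because
$(A^0)^\top u_j^0=\sqrt{\lambda_j}\,v_j^0$, this simplifies to
\begin{equation}\label{eq:nys}
\wh\phi_j^0(x)=\lambda_j^{-1/2}(v_j^0)^\top\kappa^0(x),\qquad
\kappa^0(x):=n_2^{-1/2}\big(k(x,y_b^0)\big)_{b\le n_2},\qquad \|\kappa^0(x)\|\le1 .
\end{equation}

\begin{thm}\label{thm:main}
Suppose Assumption~\ref{as:signal} holds. The bandwidth $h_n^0$ may be any positive
function of the data. For $D>0$, put
\[
\eps=\eps_1+\eps_2,\qquad \eps_\ell=\sqrt{\frac{4(D+1)\log n_\ell+6}{n_\ell}} .
\]
With probability at least $1-4n^{-D}$, we have
\begin{equation}\label{eq:val}
\sup_j|\lambda_j-\gamma_j|\le\eps,
\end{equation}
and, for every $i$ with $\gamma_i>0$ and $\sr_i\ge4\eps$,
\begin{equation}\label{eq:fun}
\inf_{O\in O(|\sI|)}\ \sup_{x\in\R^p}
\big\|\sqrt{\gamma_i}\,\bm\phi_\sI(x)-\sqrt{\lambda_i}\,O\wh{\bm\phi}^0_\sI(x)\big\|
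\le\frac{9\eps}{\sr_i\sqrt{\gamma_i}},
\end{equation}
together with the same bound for $\bm\psi_\sI$ and $\wh{\bm\psi}^0_\sI$.
\end{thm}

The function $(\log t)/t$ decreases for $t\ge3$, so $\eps\le C_D\sqrt{(\log n)/n}$ for
$n\ge3$, however large the other sample is. Also $n^{-1/2}\le n_1^{-1/2}+n_2^{-1/2}$ and
$\|\cdot\|_\infty\le\|\cdot\|$. The theorem of Ding and Ma follows at once, since its gap
condition gives $\sr_i\ge4\eps$ for large $n$.

\begin{cor}[Theorem 3.8 of \citealp{DM}]\label{cor:DM}
Under Assumption~\ref{as:signal},
$\sup_j|\lambda_j-\gamma_j|\prec n_1^{-1/2}+n_2^{-1/2}$. If $\gamma_i\ge\delta$ and
$n_1^{-1/2+\tau}+n_2^{-1/2+\tau}=o(\sr_i)$ for constants $\delta,\tau>0$, then for all $x$
and $y$,
\begin{align*}
\inf_{O\in O(|\sI|)}\big\|\sqrt{\gamma_i}\,\bm\phi_\sI(x)
-\sqrt{\lambda_i}\,O\wh{\bm\phi}^0_\sI(x)\big\|_\infty
&\prec\frac1{\sr_i}\Big(\frac1{\sqrt{n_1}}+\frac1{\sqrt{n_2}}\Big)+\frac1{\sqrt{n_2}},\\
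\inf_{O\in O(|\sI|)}\big\|\sqrt{\gamma_i}\,\bm\psi_\sI(y)
-\sqrt{\lambda_i}\,O\wh{\bm\psi}^0_\sI(y)\big\|_\infty
&\prec\frac1{\sr_i}\Big(\frac1{\sqrt{n_1}}+\frac1{\sqrt{n_2}}\Big)+\frac1{\sqrt{n_1}}.
\end{align*}
\end{cor}

We make two comments. First, $\gamma_i$ and $\sr_i$ are random, because they depend on
$h_n^0$. Asymptotic conditions on them need only hold with high probability. Second,
(\ref{eq:fun}) is stronger than the corollary, because one orthogonal matrix serves all
$x\in\R^p$.

\subsection{Robustness to high-dimensional noise}

\begin{assu}\label{as:noise}
The noise vectors are independent of one another and of the signals. For a constant $C$,
we have $\max\{n_1,n_2,p\}\le n^C$ and, for all $w\in\R^p$,
\[
\E e^{w^\top\xi_a}\le e^{C\sigma_1^2\|w\|^2},\qquad
\E e^{w^\top\zeta_b}\le e^{C\sigma_2^2\|w\|^2}.
\]
\end{assu}

Put $\sigma^2=\sigma_1^2+\sigma_2^2$, and let both bandwidths be those of
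Section~\ref{sec:algo}. Define $\kappa$, $\wh\phi_j$ and $\wh\psi_j$ as above, but from the
noisy points and $h_n$. Thus $\wh\phi_j(x)=\mu_j^{-1/2}v_j^\top\kappa(x)$.

\begin{thm}\label{thm:noise}
Suppose Assumptions~\ref{as:signal} and~\ref{as:noise} hold. Let $\Theta>0$ satisfy
$\Theta\prec h_n^0$, and put $\eta=p\sigma^2/\Theta+\sigma/\sqrt\Theta$. Then
\[
\sup_j|\mu_j-\lambda_j|\prec\eta,\qquad \sup_j|\mu_j-\gamma_j|\prec n^{-1/2}+\eta .
\]
If $\gamma_i>0$ and $n^\tau(n^{-1/2}+\eta)=o(\sr_i)$ for a constant $\tau>0$, then
\begin{equation}\label{eq:nvec}
\inf_{O\in O(|\sI|)}\|V_\sI-V_\sI^0O\|\prec\eta/\sr_i .
\end{equation}
If also $\gamma_i\ge\delta$ for a constant $\delta>0$, then for each deterministic
$x\in\R^p$,
\begin{equation}\label{eq:nfun}
\inf_{O\in O(|\sI|)}
\big\|\sqrt{\gamma_i}\,\bm\phi_\sI(x)-\sqrt{\mu_i}\,O\wh{\bm\phi}_\sI(x)\big\|
\prec(n^{-1/2}+\eta)/\sr_i .
\end{equation}
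The same bounds hold for $U_\sI$ and $\bm\psi_\sI$.
\end{thm}

The choice $\Theta=h_n^0$ is always allowed. Ding and Ma take the total signal variance
$\Theta_*=\operatorname{tr}\operatorname{Cov}(x_1^0-y_1^0)$, and their proofs use
$\Theta_*\prec h_n^0$. Given that bound, Theorem~\ref{thm:noise} contains their
Theorem~3.12 and Corollary~3.13, with the term $\sqrt{\eta/\sr_i}$ of the latter reduced to
$\eta/\sr_i$. The bound is discussed in Section~\ref{sec:remarks}.

\bigskip
\begin{center}{\bf\Large Supplementary materials}\end{center}
\appendix

\section{Additional remarks}\label{sec:remarks}

These remarks concern only the choice $\Theta=\Theta_*$ in Theorem~\ref{thm:noise}. They are
not used in any proof.

\begin{rem}[A sufficient condition]
Suppose $\PP(d^0_{11}\le c\Theta_*)\le\omega'$ for constants $c>0$ and $\omega'<\omega$.
Changing one signal changes the fraction of pairs with $d^0_{ab}\le c\Theta_*$ by at most
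$1/n_1$ or $1/n_2$. McDiarmid's inequality, stated below, gives
$\PP(h_n^0\le c\Theta_*)\le e^{-n(\omega-\omega')^2}$. Hence $\Theta_*\prec h_n^0$.
\end{rem}

\begin{rem}[Some condition is needed]\label{rem:necessary}
Take $p=1$, $n_1=n_2=n$, $\omega=3/8$ and standard normal noise. Let $P_1=P_2$ have a
symmetric positive density on $(-n-2,n+2)$, with mass $(1-n^{-2})/4$ within $1/n$ of each
of the four points $\pm n\pm1$. Then $\Theta_*\asymp n^2$, so $\Theta=\Theta_*$ would give
$\eta\asymp1/n$. All limits below are in probability.

Asymptotically, a quarter of the $d^0_{ab}$ are near $0$, a quarter are near $4$, and the
rest diverge. So $h_n^0\to4$, and $A^0$ is within $o(1)$ of a matrix of rank at most four.
Thus $\lambda_5\to0$.

On the other hand, $h_n$ tends to the $3/4$-quantile $h_*>0$ of $(Z-Z')^2$, where $Z,Z'$ are
independent with law $\frac12N(-1,1)+\frac12N(1,1)$. The matrix
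$G=(e^{-(s-t)^2/h_*})_{s,t\le5}$ has smallest eigenvalue $c>0$. Fix short intervals about
$n+1,\dots,n+5$, of length independent of $n$. For some $c'>0$, with probability tending to
one, each contains at least $M=\lfloor c'n\rfloor$ points of each noisy sample. If the
intervals are short enough, the corresponding $5M\times5M$ submatrix of $nA$ is entrywise
within $c/10$ of $G\otimes\mathbf 1_M\mathbf 1_M^\top$. Hence $n\sqrt{\mu_5}\ge cM/2$, and
$|\mu_5-\lambda_5|\prec1/n$ fails.
\end{rem}

\section{Technical preparation}\label{sec:prep}

We use two classical inequalities. \emph{Weyl's inequality} says that the $j$-th
eigenvalues of two positive compact operators on the same Hilbert space differ by at most
the norm of their difference. \emph{McDiarmid's inequality} \citep{McD} concerns a function
$f$ of independent variables. If changing the $a$-th variable changes $f$ by at most $c_a$,
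then $\PP(f\ge\E f+u)\le\exp(-2u^2/\sum_ac_a^2)$ for $u>0$.

\subsection{Concentration of the covariance operator}

For $h>0$, let $\cH$ be the RKHS on $\R^p$ of the kernel $e^{-\|x-y\|^2/h}$, and put
$k_x=e^{-\|x-\cdot\|^2/h}$. Then $\|k_x\|=1$, and $f(x)=\langle f,k_x\rangle$ for
$f\in\cH$. Write $k_x\otimes k_x$ for the orthogonal projection onto $k_x$.

\begin{lem}\label{lem:conc}
Let $\wh P$ be the empirical measure of $N$ independent draws from a probability measure
$P$ on $\R^p$. Let $\Delta(h)$ be the Hilbert--Schmidt norm of
$\int k_x\otimes k_x\,(\wh P-P)(dx)$. For $t>0$, with probability at least $1-2Ne^{-t}$,
\[
N\Delta(h)^2\le4t+6\qquad\text{for all }h>0 .
\]
\end{lem}

\begin{proof}
The Hilbert--Schmidt inner product of $k_x\otimes k_x$ and $k_y\otimes k_y$ is
$q_h(x,y)=e^{-2\|x-y\|^2/h}$. So these projections are unit vectors at mutual distance at
most $\sqrt2$. For fixed $h$, it follows that $\E\Delta(h)^2\le1/N$, and that changing one
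draw changes $\Delta(h)$ by at most $\sqrt2/N$. By McDiarmid's inequality, with probability
at least $1-e^{-t}$,
\begin{equation}\label{eq:fixed}
N\Delta(h)^2\le(1+\sqrt t)^2\le2t+2 .
\end{equation}

Now write $\Delta^2=\wh F-2G+F$, where $\wh F(h)$, $G(h)$ and $F(h)$ are the integrals of
$q_h$ against $\wh P\otimes\wh P$, $\wh P\otimes P$ and $P\otimes P$. By taking limits,
these extend to continuous nondecreasing functions $[0,\infty]\to[0,1]$, with
$\Delta(\infty)=0$. Choose deterministic points $0=t_0<t_1<\dots<t_N=\infty$ with
$F(t_j)-F(t_{j-1})\le1/N$. By monotonicity, for $t_{j-1}\le h\le t_j$,
\[
N\Delta(h)^2\le N\Delta(t_j)^2+2Z_j,\qquad Z_j:=N\big(G(t_j)-G(t_{j-1})\big).
\]
Here $Z_j$ is a sum of $N$ independent variables in $[0,1]$, each with mean at most $1/N$.
Since $e^z\le1+2z$ on $[0,1]$, we have $\E e^{Z_j}\le e^2$, and so
$\PP(Z_j>t+2)\le e^{-t}$. Combine this with (\ref{eq:fixed}) at $h=t_j$, and take a union
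bound over $1\le j\le N$.
\end{proof}

\subsection{Approximate eigenvectors of a matrix}

\begin{lem}\label{lem:res}
Let $\gamma\in\R$ and $r>0$. Let the columns of $V$ be $m$ members of an orthonormal
eigenbasis of a symmetric matrix $M$. Suppose the eigenvalues of the other members are at
distance at least $3r/4$ from $\gamma$. If $W$ has the same size as $V$, and
$\Lambda\in\R^{m\times m}$ satisfies $\|\Lambda-\gamma I\|\le r/4$, then some $O\in O(m)$
satisfies
\[
\|W-VO\|\le\|W^\top W-I\|+\frac4r\,\|MW-W\Lambda\| .
\]
\end{lem}

\begin{proof}
Write $W=VB+R$, where $B=V^\top W$ and $R=(I-VV^\top)W$. Since $VV^\top$ commutes with $M$,
\[
(M-\gamma I)R=(I-VV^\top)(MW-W\Lambda)+R(\Lambda-\gamma I).
\]
The left side has norm at least $(3r/4)\|R\|$. Therefore
$\|R\|\le(2/r)\|MW-W\Lambda\|$. For a unit vector $c$,
\[
\big|\|Bc\|-1\big|\le\|R\|+\big|\|Wc\|-1\big|\le\|R\|+\|W^\top W-I\| .
\]
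Replacing the singular values of the square matrix $B$ by $1$ thus gives an orthogonal $O$
with $\|B-O\|\le\|R\|+\|W^\top W-I\|$. Finally, $\|W-VO\|\le\|B-O\|+\|R\|$.
\end{proof}

\section{Technical proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

Take $h=h_n^0$. Let $S_\ell:\cH\to L^2(P_\ell)$ send a function to its equivalence class.
Define $\wh S_\ell:\cH\to\R^{n_\ell}$ by
\[
\wh S_1f=n_1^{-1/2}\big(f(x_a^0)\big)_a,\qquad \wh S_2f=n_2^{-1/2}\big(f(y_b^0)\big)_b .
\]
These four maps are contractions, since $|f(x)|\le\|f\|$. The reproducing property gives
$S_\ell^*g=\int g(x)k_x\,P_\ell(dx)$, and the analogous finite sum for $\wh S_\ell^*$. Hence
\[
T=S_1S_2^*,\qquad A^0=\wh S_1\wh S_2^*,\qquad \kappa^0(x)=\wh S_2k_x .
\]
Moreover, $C_\ell:=S_\ell^*S_\ell$ and $\wh C_\ell:=\wh S_\ell^*\wh S_\ell$ are the
population and sample averages of $k_x\otimes k_x$. Apply Lemma~\ref{lem:conc} to each
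sample with $t=(D+1)\log n_\ell$. With probability at least $1-4n^{-D}$,
\begin{equation}\label{eq:event}
\|\wh C_1-C_1\|\le\eps_1,\qquad\|\wh C_2-C_2\|\le\eps_2 .
\end{equation}
We work on this event. The rest of the proof is deterministic.

\paragraph{Eigenvalues.}
Put $T'=S_1\wh S_2^*$. Then
\[
TT^*-T'T'^*=S_1(C_2-\wh C_2)S_1^*,\qquad
T'^*T'-(A^0)^\top A^0=\wh S_2(C_1-\wh C_1)\wh S_2^* .
\]
The operators $T'T'^*$ and $T'^*T'$ have the same nonzero eigenvalues, with multiplicity.
Two applications of Weyl's inequality give (\ref{eq:val}).

\paragraph{Eigenfunctions.}
By symmetry it suffices to treat $\bm\phi_\sI$. Write $\gamma=\gamma_i$ and $r=\sr_i$. The
bound does not involve the $\psi_j$, so we may choose $\psi_j=\gamma^{-1/2}T^*\phi_j$ for
$j\in\sI$. As functions on $\R^p$, we then have
\[
\psi_j=\gamma^{-1/2}S_1^*\phi_j\in\cH,\qquad \phi_j=\gamma^{-1/2}S_2^*\psi_j\in\cH .
\]
Define $\Psi:\R^{\sI}\to\cH$ by $\Psi c=\sum_{j\in\sI}c_j\psi_j$. These identities and the
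orthonormality of the eigenfunctions give
\[
\|\Psi\|\le\gamma^{-1/2},\qquad \Psi^*C_2\Psi=I,\qquad C_1C_2\Psi=\gamma\Psi,\qquad
\Psi^*C_2k_x=\sqrt\gamma\,\bm\phi_\sI(x).
\]
Let $W=\wh S_2\Psi$, the matrix with entries $n_2^{-1/2}\psi_j(y_b^0)$. By
(\ref{eq:event}),
\begin{align}
\|W^\top W-I\|&=\|\Psi^*(\wh C_2-C_2)\Psi\|\le\eps/\gamma,\notag\\
\|(A^0)^\top A^0W-\gamma W\|&=\|\wh S_2(\wh C_1\wh C_2-C_1C_2)\Psi\|\le\eps/\sqrt\gamma,
\notag\\
\|W^\top\kappa^0(x)-\sqrt\gamma\,\bm\phi_\sI(x)\|
&=\|\Psi^*(\wh C_2-C_2)k_x\|\le\eps/\sqrt\gamma .\label{eq:one}
\end{align}
By (\ref{eq:val}) and $\eps\le r/4$, we have $|\lambda_j-\gamma|\ge3r/4$ for $j\notin\sI$.
Apply Lemma~\ref{lem:res} with $M=(A^0)^\top A^0$, $V=V_\sI^0$ and $\Lambda=\gamma I$. Since
$\|\kappa^0(x)\|\le1$, we obtain one orthogonal $O$ such that, for all $x$,
\begin{equation}\label{eq:two}
\|W^\top\kappa^0(x)-O^\top(V_\sI^0)^\top\kappa^0(x)\|
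\le\frac\eps\gamma+\frac{4\eps}{r\sqrt\gamma}.
\end{equation}
For $j\in\sI$, we have $\lambda_j\ge3\gamma/4>0$ and $|\lambda_i-\lambda_j|\le2\eps$. So
(\ref{eq:nys}) gives
\begin{equation}\label{eq:three}
\|(V_\sI^0)^\top\kappa^0(x)-\sqrt{\lambda_i}\,\wh{\bm\phi}_\sI^0(x)\|
\le\max_{j\in\sI}\Big|\sqrt{\lambda_i/\lambda_j}-1\Big|\le\frac{3\eps}\gamma .
\end{equation}
Add (\ref{eq:one}), (\ref{eq:two}) and (\ref{eq:three}). By (\ref{eq:gap}),
$r\sqrt\gamma\le\gamma\le\sqrt\gamma$, so the sum is at most $9\eps/(r\sqrt\gamma)$. This
proves (\ref{eq:fun}), with the orthogonal matrix $O^\top$. \qed

\subsection{Proof of Theorem \ref{thm:noise}}

Treat the evaluation point as an extra noiseless row, by setting $x_0=x_0^0=x$ and
$\xi_0=0$. This row is not used in the bandwidths. Put
\[
\rho=\max_{0\le a\le n_1,\ 1\le b\le n_2}\frac{|d_{ab}-d_{ab}^0|}{d_{ab}^0+h_n^0}.
\]
We have
$d_{ab}-d_{ab}^0=2(x_a^0-y_b^0)^\top(\xi_a-\zeta_b)+\|\xi_a-\zeta_b\|^2$. Condition on the
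signals, and apply the sub-Gaussian tail bound to the first term and to each coordinate of
$\xi_a-\zeta_b$. A union bound gives $|d_{ab}-d_{ab}^0|\prec\sigma(d_{ab}^0)^{1/2}+p\sigma^2$
for all $a,b$ simultaneously. Therefore
$\rho\prec\sigma/(h_n^0)^{1/2}+p\sigma^2/h_n^0\prec\eta$.

Next we show that, for all these $a$ and $b$,
\begin{equation}\label{eq:entry}
|e^{-s}-e^{-s_0}|\le8\rho,\qquad\text{where}\quad s=d_{ab}/h_n,\quad s_0=d_{ab}^0/h_n^0 .
\end{equation}
We may assume $\rho\le1/8$. Every $d_{ab}$ lies between $(1-\rho)d_{ab}^0-\rho h_n^0$ and
$(1+\rho)d_{ab}^0+\rho h_n^0$. Order statistics are monotone, so
$|h_n-h_n^0|\le2\rho h_n^0$. It follows that
\[
|s-s_0|\le\frac{|d_{ab}-d_{ab}^0|+s_0|h_n-h_n^0|}{h_n}
\le\frac{\rho(1+3s_0)}{1-2\rho}\le4\rho(1+s_0).
\]
In particular, $\min\{s,s_0\}\ge(s_0-1)/2$. The mean value theorem now gives
(\ref{eq:entry}), because $(1+s_0)e^{-(s_0-1)/2}\le2$.

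By (\ref{eq:entry}), $\|A-A^0\|\le8\rho$ and $\|\kappa(x)-\kappa^0(x)\|\le8\rho$. Both
matrices are contractions, so $\|A^\top A-(A^0)^\top A^0\|\le16\rho$. Weyl's inequality
gives $|\mu_j-\lambda_j|\le16\rho$. On the event (\ref{eq:event}), we also get
$|\mu_j-\gamma_j|\le\eps':=\eps+16\rho$. Since $D$ is arbitrary, the eigenvalue bounds
follow.

Under the gap condition, $\eps'\le\sr_i/4$ with high probability. Apply
Lemma~\ref{lem:res} with $M=A^\top A$, $V=V_\sI$, $W=V_\sI^0$ and
$\Lambda=\operatorname{diag}(\lambda_j)_{j\in\sI}$. It gives an orthogonal $O_1$ with
$\|V_\sI^0-V_\sI O_1\|\le64\rho/\sr_i$, which proves (\ref{eq:nvec}). We also obtain
\[
\|(V_\sI^0)^\top\kappa^0(x)-O_1^\top V_\sI^\top\kappa(x)\|\le\frac{64\rho}{\sr_i}+8\rho,
\qquad
\|V_\sI^\top\kappa(x)-\sqrt{\mu_i}\,\wh{\bm\phi}_\sI(x)\|\le\frac{3\eps'}{\gamma_i},
\]
where the second bound is (\ref{eq:three}) with $\mu_j$ and $\eps'$ in place of $\lambda_j$
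and $\eps$. Adding these two bounds to (\ref{eq:one}) and (\ref{eq:two}) proves
(\ref{eq:nfun}). Exchanging the samples gives the remaining statements. \qed

\end{document}
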